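\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Long Imaginary Steps:\\ Zeroth-Order Optimization of Entire Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex-step methods are designed around a step that tends to zero. When the objective is entire and its evaluations carry additive noise, the step can instead be sent to infinity. We determine what this is worth. For strongly convex objectives in $n$ variables with $|f(z)|\le M\exp(T\|z\|^\rho)$, the minimax optimization error after $K$ noisy complex evaluations is of order $(n^2/K)(nT/K)^{2/\rho}$. We also find the minimax rate for real evaluations, which is polynomially slower for every $\rho$. For functions of exponential type the two rates are $K^{-3}$ and $K^{-1}$. The lower bounds allow adaptive queries at any distance and are sharp in the dimension. They rest on a geometric result: after a mild linear contraction, any $K$ points of $\C^n$ admit a polynomial cutoff of degree $O(K/n)$, with absolute constants.
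\end{abstract}

{\footnotesize\noindent\textbf{\textit{Keywords}}: zeroth-order optimization, complex-step derivative, entire functions, minimax rates, polynomial interpolation.\\
\textbf{\textit{AMS Subject Classification (2020)}}: 90C56, 65D25, 62C20, 32A15, 41A05.}

\section{Introduction}

``\textit{Give me a place to stand, and I will move the earth.}'' Archimedes, as reported by Pappus.\medskip

A difference quotient is a lever: the longer the step, the less an error in the function value moves the estimated slope. Bias limits the length of the step. We show that this limit is much weaker in the complex domain than on the real line, and we compute it in both.

Consider the problem
\[
\operatorname*{minimize}_{x\in\B^n}\quad f(x),
\]
where $f$ is $\tau$-strongly convex and $\B^n$ is the Euclidean unit ball of $\R^n$. The minimizer is denoted by $x^\star$. Building on \cite{JYK21}, Jongeneel \cite{Jon21} studies such problems when the holomorphic extension of $f$ can be evaluated with additive noise $\xi$ of variance at most $\sigma_\xi$. His method uses the gradient estimate $\frac n\delta(\Im f(x+i\delta u)+\xi)u$, with a random unit vector $u$ and a step $\delta<1$. After $K$ evaluations its error is $\widetilde O(n^2K^{-2/3})$ in general, and $\widetilde O(n^2\sigma_\xi/(\tau\delta^2K))$ for quadratics when the noise dominates.

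The second bound improves as $\delta$ grows, and the restriction $\delta<1$ is made there for convenience. Many objectives are entire, in which case the oracle of \cite[Assumption~1.2]{Jon21} can be called anywhere in $\C^n$. This suggests a question. \emph{How long should the step be, and which rate does the best step give?} The answer also bears on \cite[Section~6.1]{Jon21}, where it is asked whether leaving the real numbers is necessary.

We work under two assumptions.

\begin{assumption}[Growth]\label{ass:f}
The objective belongs to the class $\F$ of entire functions $f:\C^n\to\C$ that are real and $\tau$-strongly convex on $\R^n$ and satisfy
\[
|f(z)|\le M\exp(T\|z\|^\rho)\qquad\forall z\in\C^n.
\]
The parameters $\rho,T,M,\tau>0$ are known, and $\tau r^2\le M\exp(Tr^\rho)$ for all $r\ge0$.
\end{assumption}

The last condition only ensures that $\frac\tau2z\T z$ belongs to $\F$ with room to spare.

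\begin{assumption}[Oracle]\label{ass:o}
A call to the \textbf{complex oracle} at $z\in\C^n$ returns $f(z)+\xi+i\xi'$. The real random variables $\xi,\xi'$ are independent of each other and of the past, and have mean zero and variance at most $\sigma_\xi>0$. The \textbf{real oracle} is the same oracle restricted to $z\in\R^n$.
\end{assumption}

Charging separately for the real and the imaginary part would change the number of calls by at most a factor two. An algorithm makes $K$ calls, adaptively and possibly at random, and returns $\widehat x\in\B^n$. We write $\mathcal E_K^{\C}$ and $\mathcal E_K^{\R}$ for the minimax error
\[
\inf_{\text{algorithms}}\ \sup_{f\in\F}\ \E[f(\widehat x)-f(x^\star)]
\]
under the two oracles when the noise is $\mathcal N(0,\sigma_\xi)$. Our upper bounds hold for any noise as in Assumption~\ref{ass:o}.

\begin{theorem}[Minimax rates]\label{thm:main}
Fix $n$ and the parameters in Assumptions~\ref{ass:f} and~\ref{ass:o}. For all sufficiently large $K$,
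\begin{align}
\mathcal E_K^{\C}&\asymp\frac{\sigma_\xi n^2}{\tau K}\Big(\frac{nT}{K}\Big)^{2/\rho},\label{eq:C}\\
\mathcal E_K^{\R}&\asymp\frac{\sigma_\xi n^2}{\tau K}\,T^{2/\rho}\cdot
\begin{cases}(K/n)^{2-2/\rho}&\text{if }\rho\le1,\\ (\log K)^{2-2/\rho}&\text{if }\rho>1.\end{cases}\label{eq:R}
\end{align}
The implied constants depend on $\rho$ only.
\end{theorem}

The rate \eqref{eq:C} is attained with steps of length $\delta\asymp(K/(nT))^{1/\rho}$. The ratio $\mathcal E_K^\R/\mathcal E_K^\C$ is of order $(K/n)^2$ for $\rho\le1$, and of order at least $(K/n)^{2/\rho}$ for $\rho>1$.

\begin{example}[Exponential type]
Ridge-regularized Poisson regression and exponential-loss classification have objectives $\sum_l\exp(a_l\T x)-b\T x+\frac\tau2\|x\|^2$. These satisfy Assumption~\ref{ass:f} with $\rho=1$, $T=\max_l\|a_l\|$ and a suitable $M$. Over the class $\F$ with $\rho=1$,
\[
\mathcal E_K^\C\asymp\frac{\sigma_\xi T^2n^4}{\tau K^3},\qquad
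\mathcal E_K^\R\asymp\frac{\sigma_\xi T^2n^2}{\tau K}.
\]
Even noisy real \emph{gradients} cannot improve on the order $1/K$ over this class (Proposition~\ref{prop:axes}).
\end{example}

\subsection{Related work}
For real evaluations and finite smoothness $\beta$, the optimal exponent $(\beta-1)/\beta$ is due to Polyak and Tsybakov \cite{PT90}. The upper bound $(n^2/K)^{(\beta-1)/\beta}$ of Akhavan et al.\ \cite{ACPT24} was recently shown to be sharp in the dimension by Zhang et al.\ \cite{Zha26}; see also \cite{Log26}. Bach and Perchet \cite{BP16} reach $1/K$ up to logarithms for infinitely smooth objectives. For quadratics and bounded queries the rate is $n^2/K$ \cite{Sha13}, and \cite[Section~4.3]{Jon21} treats this case for bounded imaginary steps. None of these rates is faster than $1/K$.

It is known that distant queries reduce the variance when $f$ is quadratic \cite{Sha13,BP16}. For finitely smooth classes they are useless, since the hard instances can be made to agree outside a small ball \cite{Zha26}. Entire functions lie in between. They cannot be localized, so a lower bound has to control queries at all distances.

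Differentiation by the trapezoidal rule on a circle goes back to Lyness and Moler \cite{LM67}, and the complex step to Squire and Trapp \cite{ST98}. The closest analysis of the radius is by Bornemann \cite{Bor11}. He minimizes the relative round-off error in a high-order derivative and expresses the best radius through the order and type of the function. Recovery of analytic functions and their derivatives from inexact data on a prescribed set is studied in, for example, \cite{OS93,BDM19}. In our problem the noise is stochastic, the points are free, and their number is the resource.

Our cutoff theorem can be viewed as a multivariate relative of the interpolation estimates behind Tur\'an's power sum method \cite{Tur84}. General conditioning bounds for interpolation at $K$ points use degree at least $K-1$ \cite{FY26}, whereas the dimension dependence in \eqref{eq:C} requires degree $O(K/n)$. The proof borrows the variational construction of radial isotropic position \cite{Bar98,For02}, Lov\'asz's partition argument \cite{Lov66} and the Aitken--Neville recursion. The use of a Gaussian prior to neutralize adaptivity is standard in information-based complexity \cite{Pla96}.

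\paragraph{Contribution}
To our knowledge, \eqref{eq:C} is the first minimax rate for noisy optimization of entire functions from complex evaluations. Together with \eqref{eq:R} it gives a polynomial separation between the two oracles on one and the same class. The upper bounds are short consequences of classical formulas, once the radius is chosen well. Most of the work is in the lower bounds, and in particular in Theorem~\ref{thm:cut}. The results concern the additive noise model; Section~\ref{sec:prec} explains what that model asks of the arithmetic.

\paragraph{Structure}
Section~\ref{sec:grad} gives the gradient estimators and Section~\ref{sec:opt} the upper bounds. Section~\ref{sec:cut} proves the cutoff theorem and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:disc} is a discussion.

\paragraph{Notation}
The norm $\|\cdot\|$ is Euclidean, $\langle z,w\rangle=\sum_jz^{(j)}\overline{w^{(j)}}$, and $z\T w=\sum_jz^{(j)}w^{(j)}$. The standard basis is $e_1,\dots,e_n$. A polynomial is \textbf{\textit{real}} if its coefficients are. For a polynomial or polynomial map $P$ we put $\|P\|_\infty=\sup\{\|P(z)\|:z\in\C^n,\ \|z\|\le1\}$, and $P_j$ is its homogeneous part of degree $j$. Cauchy's estimate and the maximum principle, applied on complex lines through $0$, give
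\begin{equation}\label{eq:basic}
\|P_j\|_\infty\le r^{-j}\sup_{\|z\|\le r}\|P(z)\|,\qquad
\|P(w)\|\le\max\{1,\|w\|/r\}^{\deg P}\sup_{\|z\|\le r}\|P(z)\|.
\end{equation}
We also use $\log\max\{1,t\}\le t^\rho/\rho$ for $t\ge0$.

\section{Gradient estimation with long steps}\label{sec:grad}

For an integer $d\ge1$ define the radius
\[
\delta_d=\tfrac1{16}(d/T)^{1/\rho}.
\]
Throughout this section $f\in\F$, $x\in2\B^n$, $1\le d\le m$ and $\delta=\delta_d\ge\frac14$. Fix a coordinate $j$ and write $f(x+\zeta e_j)=\sum_{p\ge0}a_p\zeta^p$. The $a_p$ are real, and $a_1=\partial_jf(x)$.

\begin{lemma}[Taylor tail]\label{lem:tail}
One has $\sum_{p>d}|a_p|\delta^p\le Me^{-d}$.
\end{lemma}
\begin{proof}
If $|\zeta|=8\delta$, then $\|x+\zeta e_j\|\le16\delta$ and so $|f(x+\zeta e_j)|\le Me^d$. Hence $|a_p|\delta^p\le Me^d8^{-p}$. Now sum over $p>d$ and use $e^2<8$.
\end{proof}

Let $\phi_l=(2l-1)\pi/(2m)$, and let $Y_l$ be the answer of the complex oracle at $x+\delta e^{i\phi_l}e_j$. Define
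\begin{equation}\label{eq:gC}
g^{(j)}(x)=\frac1{m\delta}\sum_{l=1}^m\Re\big(e^{-i\phi_l}Y_l\big).
\end{equation}
For $m=1$ this is the usual complex step $\Im f(x+i\delta e_j)/\delta$ plus noise.

\begin{lemma}[Complex estimator]\label{lem:gC}
The estimator \eqref{eq:gC} satisfies
\[
\E\big(g^{(j)}(x)-\partial_jf(x)\big)^2\le\big(\sigma_\xi/m+M^2e^{-2d}\big)\,\delta^{-2}.
\]
\end{lemma}
\begin{proof}
The mean of \eqref{eq:gC} is $\sum_pa_p\delta^{p-1}\frac1m\sum_l\cos((p-1)\phi_l)$. The inner sum vanishes for $0<|p-1|<2m$. By Lemma~\ref{lem:tail} the bias is therefore at most $Me^{-d}/\delta$. The noise terms $\xi_l\cos\phi_l+\xi_l'\sin\phi_l$ are independent with variance at most $\sigma_\xi$.
\end{proof}

On the real line we use the formula of M.~Riesz \cite{Rie14}. With $\varphi_l=(2l-1)\pi/(2d)$ and $c_l=(-1)^{l+1}/(4d\sin^2(\varphi_l/2))$, every trigonometric polynomial $t$ of degree at most $d$ satisfies
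\[
t'(0)=\sum_{l=1}^{2d}c_l\,t(\varphi_l),\qquad\text{and}\qquad\sum_{l=1}^{2d}|c_l|=d.
\]
Let $\bar Y_l$ be the average of the real parts of $\lceil m|c_l|/d\rceil$ oracle answers at $x+\delta\sin(\varphi_l)e_j$, and define
\begin{equation}\label{eq:gR}
g^{(j)}(x)=\frac1\delta\sum_{l=1}^{2d}c_l\bar Y_l.
\end{equation}
This takes at most $m+2d\le3m$ calls.

\begin{lemma}[Real estimator]\label{lem:gR}
The estimator \eqref{eq:gR} satisfies
\[
\E\big(g^{(j)}(x)-\partial_jf(x)\big)^2\le\big(\sigma_\xi/m+M^2e^{-2d}\big)\,d^2\delta^{-2}.
\]
\end{lemma}
\begin{proof}
Apply the formula of Riesz to $t(\varphi)=\sum_{p\le d}a_p(\delta\sin\varphi)^p$. By Lemma~\ref{lem:tail} the bias is at most $dMe^{-d}/\delta$. The variance is at most $\sigma_\xi\delta^{-2}\sum_l|c_l|d/m=\sigma_\xi d^2/(m\delta^2)$.
\end{proof}

The two lemmas differ only by the factor $d^2$. A complex method should therefore take $d$ as large as its budget allows. For a real method this helps only if $\rho<1$.

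\section{Strongly convex optimization with long steps}\label{sec:opt}

The accuracy of \eqref{eq:gC} improves with $m$ faster than it would by averaging. It is therefore wasteful to spread the budget over many iterations. We locate the minimizer cheaply and then spend a fixed fraction of the budget on one gradient.

Suppose that for all large $m$ we have an estimator $g_m(x)$ that uses at most $3nm$ calls and satisfies
\begin{equation}\label{eq:eps}
\E\big(g_m^{(j)}(x)-\partial_jf(x)\big)^2\le\varepsilon(m)/n\qquad\forall f\in\F,\ x\in2\B^n,\ j\le n,
\end{equation}
where $\varepsilon(m)=m^{-\alpha+o(1)}$ for some $\alpha>0$. By Cauchy's estimate, $\|\nabla^2f\|\le L:=2M\exp(3^\rho T)$ on $2\B^n$, and the third derivative is bounded there uniformly over $\F$.

\begin{algorithm}[Long-step zeroth-order optimization]\label{alg}
Set $m=\lfloor K/(6n)\rfloor$, $m'=\lceil K^{9/10}\rceil$, $S=2\lceil\log^2K\rceil+1$ and $\eta=2\sqrt{\varepsilon(m')}$. Let $\widetilde g(x)$ denote the coordinatewise median of $S$ fresh copies of $g_{m'}(x)$, and let $\Pi$ be the projection onto $\B^n$.
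\begin{enumerate}
\item Starting at $x_0=0$, make $S$ steps $x_{t+1}=\Pi(x_t-\widetilde g(x_t)/L)$. Put $y=x_S$.
\item Let $\widehat B$ be the symmetric part of the matrix with columns $(\widetilde g(y+\sqrt\eta\,e_j)-\widetilde g(y))/\sqrt\eta$.
\item Compute $g=g_m(y)$. Return a minimizer $\widehat x$ of $g\T(x-y)+\frac12(x-y)\T\widehat B(x-y)$ over $\{x\in\B^n:\|x-y\|\le2\eta/\tau\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Convergence rate of Algorithm~\ref{alg}]\label{thm:up}
Assume \eqref{eq:eps}. For all large $K$, Algorithm~\ref{alg} makes at most $K$ calls and
\[
\sup_{f\in\F}\E[f(\widehat x)-f(x^\star)]\le\varepsilon\big(\lfloor K/(6n)\rfloor\big)/\tau.
\]
\end{theorem}
\begin{proof}
Step~3 takes at most $K/2$ calls, and the other steps take at most $3nm'S(S+n+1)=o(K)$.

By Chebyshev's inequality, a coordinate of $g_{m'}$ errs by more than $\eta/\sqrt n$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-S/8}$. So all $S+n+1$ vectors $\widetilde g$ have error at most $\eta$, except on an event of probability at most $n(S+n+1)e^{-S/8}$. This is smaller than any power of $K$, and the loss never exceeds $2Me^T$. The exceptional event thus contributes $o(\varepsilon(m))$, and we work on its complement.

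The map $x\mapsto\Pi(x-\nabla f(x)/L)$ is a $(1-\tau/L)$-contraction of $\B^n$ that fixes $x^\star$. Hence
\[
\|y-x^\star\|\le(1-\tau/L)^S+\eta/\tau\le2\eta/\tau
\]
for large $K$, and $x^\star$ is feasible in Step~3. Taylor's theorem gives $\|\widehat B-\nabla^2f(y)\|=O(\sqrt{n\eta})$. It follows that $v=\nabla f(\widehat x)-g-\widehat B(\widehat x-y)$ satisfies
\[
\|v\|\le\|g-\nabla f(y)\|+O(\sqrt n\,\eta^{3/2}).
\]
The first-order condition in Step~3 reads $(g+\widehat B(\widehat x-y))\T(\widehat x-x^\star)\le0$. Together with strong convexity it gives
\[
f(\widehat x)-f(x^\star)\le v\T(\widehat x-x^\star)-\tfrac\tau2\|\widehat x-x^\star\|^2\le\|v\|^2/(2\tau).
\]
Finally $\E\|g-\nabla f(y)\|^2\le\varepsilon(m)$ and $\eta^3=K^{-1.35\alpha+o(1)}=o(\varepsilon(m))$. The expected error is therefore at most $(1+o(1))\varepsilon(m)/(2\tau)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
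For the complex oracle use \eqref{eq:gC} with $d=m$. For the real oracle use \eqref{eq:gR}, with $d=m$ if $\rho\le1$ and $d=\lceil\log m\rceil$ if $\rho>1$. In all cases $M^2e^{-2d}\le\sigma_\xi/m$ for large $m$. Lemmas~\ref{lem:gC} and~\ref{lem:gR} then give \eqref{eq:eps} with, respectively,
\[
\varepsilon(m)=512\,n\sigma_\xi T^{2/\rho}m^{-1-2/\rho}\qquad\text{and}\qquad
\varepsilon(m)=512\,n\sigma_\xi T^{2/\rho}d^{2-2/\rho}m^{-1}.
\]
Now apply Theorem~\ref{thm:up}.
\end{proof}

\section{Polynomial cutoffs}\label{sec:cut}

To prove a lower bound we want to tilt $f$ near the origin without being noticed at the query points. A linear tilt is easily seen from far away, and holomorphic functions cannot be cut off smoothly. The following theorem provides a substitute that works at any given finite set of points.

\begin{theorem}[Polynomial cutoff]\label{thm:cut}
There is an absolute integer constant $C_0\ge3$ with the following property. Let $m\ge1$ be an integer and let $z_1,\dots,z_K\in\C^n$ with $K\le nm$. Then there exist a real symmetric matrix $A$ with
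\begin{equation}\label{eq:A}
0\prec A\preceq I_n,\qquad\Tr A\ge n/2,
\end{equation}
and a real polynomial $H$ of degree at most $C_0m$, such that
\begin{enumerate}
\item[(i)] $H(Az_k)=0$ if $\|Az_k\|>1$, and $|H(Az_k)|\le2$ if $\|Az_k\|\le1$;
\item[(ii)] $|H(w)|\le2$ for all $w\in\C^n$ with $\|w\|\le1/16$;
\item[(iii)] $1-H$ vanishes at $0$ to order at least $m$.
\end{enumerate}
\end{theorem}

The matrix cannot be dispensed with. If all points lie far out on one line through $0$, a polynomial of degree less than $K$ with $H(0)=1$ cannot vanish at all of them. The matrix pulls such crowded directions into the unit ball.

It has a second task. Points just inside and just outside the unit sphere are expensive to separate, so $A$ must keep most points away from that sphere. We measure this by the \textbf{\textit{clearance}}
\[
\kappa(w)=\frac{\big|\|w\|^2-1\big|}{\|w\|^2+1}\in[0,1].
\]
One inequality takes care of both tasks.

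\begin{lemma}[Rescaling]\label{lem:scale}
Let $z_1,\dots,z_{K'}\in\C^n$ with $K'\le2nm$. There is a real symmetric $A$ satisfying \eqref{eq:A} such that the points $w_k=Az_k$ have $\kappa(w_k)>0$ and
\begin{equation}\label{eq:frame}
\sum_{k=1}^{K'}\frac{|\langle w_k,v\rangle|^4}{(1+\|w_k\|^2)^2\sqrt{\kappa(w_k)}}\le32m\qquad\text{for all unit vectors }v\in\C^n.
\end{equation}
\end{lemma}
\begin{proof}
Define $\psi\in C^1([0,\infty))$ by $\psi(0)=0$ and
\[
\psi'(t)=1-\operatorname{sgn}(t-1)\sqrt{\frac{|t-1|}{t+1}},\qquad\text{so that}\qquad
\psi''(t)=-\frac1{(1+t)^2}\sqrt{\frac{t+1}{|t-1|}}\quad(t\ne1).
\]
Thus $\psi$ is increasing and concave. Moreover $t\psi'(t)\le2$, since $\psi'\le2$ on $[0,1]$ and $\psi'(t)\le2/(t+1)$ for $t>1$. Put $\lambda=8m$ and minimize
\[
J(B)=\sum_k\psi(z_k^*Bz_k)+\lambda(\Tr B-\log\det B)
\]
over real symmetric $B\succ0$. A minimizer exists, because $J(B)\to\infty$ when an eigenvalue of $B$ tends to $0$ or $\infty$. Let $B$ be one, and set $A=B^{1/2}$ and $t_k=z_k^*Bz_k=\|w_k\|^2$.

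The first-order condition is
\[
\lambda(B^{-1}-I_n)=\sum_k\psi'(t_k)\,\Re(z_kz_k^*)\succeq0,
\]
so $B\preceq I_n$. Multiplying by $B$ and taking traces gives $\lambda(n-\Tr B)=\sum_kt_k\psi'(t_k)\le2K'$. Hence $\Tr A\ge\Tr B\ge n/2$.

For the second-order condition, fix a unit vector $v$ and let $E=\frac12(vv^*+\bar vv\T)$. This matrix is real and positive semidefinite with trace one. Also $\omega_k:=w_k^*Ew_k\ge\frac12|\langle w_k,v\rangle|^2$. Compare $B$ with $A(I_n\pm\epsilon E)A$ and add the two inequalities. For $0<\epsilon<1$ this gives
\[
\sum_k\big(2\psi(t_k)-\psi(t_k+\epsilon\omega_k)-\psi(t_k-\epsilon\omega_k)\big)\le-\lambda\log\det(I_n-\epsilon^2E^2)\le\lambda\epsilon^2+O(\epsilon^4).
\]
Each term on the left is non-negative by concavity. If some $t_k$ were equal to $1$, then for $v=w_k$ the $k$th term would be at least a constant times $\epsilon^{3/2}$, which is impossible. So all $\kappa(w_k)$ are positive. Dividing by $\epsilon^2$ and letting $\epsilon\downarrow0$ yields $\sum_k|\psi''(t_k)|\omega_k^2\le\lambda$, which implies \eqref{eq:frame}.
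\end{proof}

The next lemma separates a list of points, at the cost of one degree per point.

\begin{lemma}[Separating a list]\label{lem:list}
Let $a_1,\dots,a_q\in\C^n$, $q\ge1$, have positive clearance. Repetitions are allowed, and at least $N$ of the points equal $0$. There is a polynomial $P$ of degree at most $q$ such that $P(a_l)=1$ if $\|a_l\|<1$, $P(a_l)=0$ if $\|a_l\|>1$, $1-P$ vanishes at $0$ to order at least $N$, and
\[
\|P\|_\infty\le\prod_{l=1}^q\frac8{\kappa(a_l)}.
\]
\end{lemma}
\begin{proof}
We use induction on $q$. If all points are inside the unit ball take $P=1$, and if all are outside take $P=0$. Otherwise choose $a$ inside and $b$ outside. Let $P^a$ and $P^b$ be the polynomials for the lists with one copy of $a$, respectively $b$, removed. Define
\[
\ell(w)=1-\frac{\langle w-a,b-a\rangle}{\|b-a\|^2},\qquad P=\ell P^b+(1-\ell)P^a.
\]
Since $\ell(a)=1$ and $\ell(b)=0$, the values of $P$ at $a$ and $b$ are correct. Every other point occurs in both shorter lists, so the value there is correct too. The order of vanishing follows from $1-P=\ell(1-P^b)+(1-\ell)(1-P^a)$, because $1-\ell$ vanishes at $0$ in the case $a=0$.

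For the norm, note that $\kappa(w)\le\frac32\big|\|w\|-1\big|$. Hence $\|b-a\|\ge\frac23\mu$, where $\mu=\max\{\kappa(a),\kappa(b)\}\le1$. It follows that $\|1-\ell\|_\infty\le3/\mu\le4/\kappa(a)$ and $\|\ell\|_\infty\le4/\mu\le4/\kappa(b)$. By induction, each of the two terms of $P$ is bounded by half of the claimed product.
\end{proof}

To reach degree $K/n$ we must treat many points at the price of one. This is possible when they are nearly orthogonal. For $a\ne0$ write $u_a=a/\|a\|$.

\begin{lemma}[Lagrange functions of bounded degree]\label{lem:lag}
Let $\mathsf C\subset\{w\in\C^n:\|w\|>1/16\}$ be finite and non-empty, with
\begin{equation}\label{eq:orth}
\sum_{b\in\mathsf C\setminus\{a\}}|\langle u_a,u_b\rangle|^4\le\tfrac12\qquad\forall a\in\mathsf C.
\end{equation}
Then there are polynomials $\chi_a$, $a\in\mathsf C$, of degree at most $8$ such that $\chi_a(a)=1$, $\chi_a=0$ on $\mathsf C\setminus\{a\}$, $\sum_a\chi_a\equiv1$, and $\sum_a|\chi_a(w)|\le2^{35}$ for $\|w\|\le1$.
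\end{lemma}
\begin{proof}
Let $V=(\langle u_a,u_b\rangle^8)_{a,b\in\mathsf C}$. By \eqref{eq:orth} and the Neumann series, $V$ is invertible and the absolute row sums of $V^{-1}$ are at most $2$. The polynomials
\[
\widetilde\chi_a(w)=\|a\|^{-8}\sum_{b\in\mathsf C}\langle w,u_b\rangle^8(V^{-1})_{ba}
\]
take the required values on $\mathsf C$. Again by \eqref{eq:orth}, the Gram matrix of the tensors $u_b^{\otimes4}$ has norm at most $3/2$. Hence
\[
\sum_b|\langle w,u_b\rangle|^8=\sum_b|\langle w^{\otimes4},u_b^{\otimes4}\rangle|^2\le\tfrac32\|w\|^8,
\]
and so $\sum_a|\widetilde\chi_a(w)|\le3\cdot16^8$ for $\|w\|\le1$. Finally add $1-\sum_a\widetilde\chi_a$, which vanishes on $\mathsf C$, to one of the $\widetilde\chi_a$. The sum of the moduli is then at most $6\cdot16^8+1\le2^{35}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Apply Lemma~\ref{lem:scale} to the $2K$ points $z_k,\bar z_k$. Let $\mathsf W$ be the set of their images under $A$ that have norm greater than $1/16$. On $\mathsf W$ we have $\|w\|^2/(1+\|w\|^2)\ge1/257$. With $\Lambda=32\cdot257^2m$, inequality \eqref{eq:frame} therefore gives
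\begin{equation}\label{eq:shell}
\sum_{b\in\mathsf W_t}|\langle u_b,v\rangle|^4\le2^{-t}\Lambda,\qquad\text{where }\mathsf W_t=\{w\in\mathsf W:4^{-t-1}<\kappa(w)\le4^{-t}\},
\end{equation}
for all unit vectors $v$ and all integers $t\ge0$. If $\mathsf W_t$ contains a point $a$, the choice $v=u_a$ shows that $2^{-t}\Lambda\ge1$.

\emph{Partition.} Colour each non-empty $\mathsf W_t$ with $r_t=\lceil2^{1-t}\Lambda\rceil\le3\cdot2^{-t}\Lambda$ colours. Choose the colouring that minimizes the total weight $|\langle u_a,u_b\rangle|^4$ of the monochromatic pairs. Recolouring a single point cannot lower this total. So the weight between a point and the rest of its class is at most the average over all colours, which by \eqref{eq:shell} is at most $2^{-t}\Lambda/r_t\le\frac12$. Thus every class satisfies \eqref{eq:orth}.

Let $\mathsf C_1,\dots,\mathsf C_r$ be the non-empty classes, for all $t$ together. Since $\sum_t2^{-t}=2$ and $\sum_t(t+1)2^{-t}=4$,
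\begin{equation}\label{eq:count}
r\le6\Lambda,\qquad\prod_{l=1}^r\frac1{\kappa(a_l)}\le4^{12\Lambda}\quad\text{for every }\mathbf a=(a_1,\dots,a_r)\in\mathsf C_1\times\dots\times\mathsf C_r.
\end{equation}

\emph{Interpolation.} Put $N=253\Lambda$. For each such $\mathbf a$, let $P_{\mathbf a}$ be the polynomial of Lemma~\ref{lem:list} for the list consisting of $a_1,\dots,a_r$ and $N$ copies of $0$. With the Lagrange functions of each class from Lemma~\ref{lem:lag}, define
\[
H=\sum_{\mathbf a}\chi_{a_1}\cdots\chi_{a_r}\,P_{\mathbf a}.
\]
If $r=0$ this means $H=1$. The degree of $H$ is at most $9r+N\le307\Lambda$.

At a point $c\in\mathsf C_l$, only tuples with $a_l=c$ contribute. Their weights $\chi_{a_1}(c)\cdots\chi_{a_r}(c)$ sum to one, and they all have the same value $P_{\mathbf a}(c)$. Hence $H(c)=1$ if $\|c\|<1$ and $H(c)=0$ if $\|c\|>1$.

\emph{Size.} Since the weights sum to one identically,
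\[
1-H=\sum_{\mathbf a}\chi_{a_1}\cdots\chi_{a_r}(1-P_{\mathbf a}).
\]
This vanishes at $0$ to order at least $N\ge m$, which is (iii). By \eqref{eq:count} and $\kappa(0)=1$,
\[
\|1-H\|_\infty\le2^{35r}\cdot2\cdot8^{r+N}4^{12\Lambda}\le8^N2^{1+252\Lambda}\le16^N.
\]
The Schwarz lemma gives $|1-H(w)|\le(16\|w\|)^N\le1$ for $\|w\|\le1/16$. This proves (ii). It also proves (i) at the points outside $\mathsf W$.

Finally replace $H(w)$ by $\frac12\big(H(w)+\overline{H(\bar w)}\big)$. This polynomial is real. It retains (i)--(iii) because the set of points is closed under conjugation.
\end{proof}

\section{Bounds from below}\label{sec:low}

We first show that a cutoff for each \emph{fixed} set of queries is enough to defeat adaptive algorithms. Define
\[
\Gamma(r)=2K^{1/4}\,r\exp\big(\tfrac T2(r/64)^\rho\big).
\]

\begin{lemma}[From cutoffs to lower bounds]\label{lem:red}
Fix one of the two oracles. Let $\Delta=\Delta(K)>0$ satisfy $K^{1/4}\Delta\to\infty$, and let $\mathcal J=\mathcal J(K)$ be a finite non-empty set of integers $j\ge2$. Suppose that for all large $K$ and all admissible queries $z_1,\dots,z_K$ there is a real polynomial map $G(z)=Az+\sum_{j\in\mathcal J}G_j(z)$ from $\C^n$ to $\C^n$, with $A$ as in \eqref{eq:A}, such that
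\[
\|G(z_k)\|\le\Delta\quad\forall k,\qquad\|G(z)\|\le\Gamma(\|z\|)\quad\forall z\in\C^n.
\]
Then for all large $K$ the minimax error is at least $\sigma_\xi n^2/(4000\,\tau K\Delta^2)$.
\end{lemma}
\begin{proof}
Put $s^2=n\sigma_\xi/(K\Delta^2)$, so that $sK^{1/4}\to0$. For $j\ge2$ let $\gamma_j=\inf_{r>0}\Gamma(r)r^{-j}>0$. By \eqref{eq:basic}, each of the maps $G$ has $\|G_j\|_\infty\le\gamma_j$.

\emph{The prior.} Let $L^2$ refer to the uniform probability measure on the unit sphere of $\C^n$. The normalized monomials $\Phi_\alpha=z^\alpha/\|z^\alpha\|_{L^2}$ are orthonormal. There are $n_j=\binom{n+j-1}j$ of them in degree $j$, and $\sum_{|\alpha|=j}|\Phi_\alpha|^2=n_j$ on the sphere by unitary invariance. Let $\theta\sim\mathcal N(0,s^2I_n)$, and let $\zeta_\alpha$ be independent real standard Gaussians, independent of $\theta$. Set
\[
h=\sum_{j\in\mathcal J}h_j,\qquad h_j=s2^j\gamma_j\sum_{|\alpha|=j}\zeta_\alpha\Phi_\alpha.
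\]
With $\nu=\sum_{j\in\mathcal J}n_j8^{-j}\le(8/7)^n$ and $b_j=100\nu s16^j\gamma_j$, define the deterministic polynomial
\[
v(z)=\sum_{j\in\mathcal J}2^jb_j\Big((z\T z)^{\lfloor j/2\rfloor}+(z\T z)^{\lceil j/2\rceil}\Big).
\]
Its role is to restore convexity. The random objective is
\[
f(z)=\tfrac\tau2z\T z+\theta\T z+p(z),\qquad p=h+v.
\]

\emph{The objective is usually in $\F$.} Cauchy--Schwarz gives $\E\|h_j\|_\infty\le s2^j\gamma_jn_j$, so $\E\sum_j\|h_j\|_\infty/b_j\le1/100$. By Markov's inequality the event
\[
\mathcal G=\big\{\|\theta\|\le10s\sqrt n\ \text{ and }\ \|h_j\|_\infty\le b_j\ \ \forall j\in\mathcal J\big\}
\]
has probability at least $49/50$. Assume that $\mathcal G$ occurs.

For real $x\ne0$, Cauchy's estimate on circles of radius $\|x\|$ gives $\|\nabla^2h_j(x)\|\le2^{j+1}b_j\|x\|^{j-2}$. For $l\ge1$ the Hessian of $\|x\|^{2l}$ is at least $2\|x\|^{2l-2}I_n$. By the arithmetic--geometric mean inequality, the $j$th term of $v$ thus has Hessian at least $2^{j+2}b_j\|x\|^{j-2}I_n$. So $p$ is convex on $\R^n$, and $f$ is $\tau$-strongly convex there.

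With $r=\max\{1,\|z\|\}$ and $\gamma_j\le\Gamma(64r)(64r)^{-j}$ we have
\[
|p(z)|\le3\sum_j2^jb_jr^{j+1}=300\nu sr\sum_j(32r)^j\gamma_j\le300\nu sr\,\Gamma(64r).
\]
As $\Gamma(64r)=128K^{1/4}re^{Tr^\rho/2}$, there is a constant $C$ depending on $\rho$ and $T$ such that
\begin{equation}\label{eq:beta}
|\theta\T z|+|p(z)|\le\beta\exp(T\|z\|^\rho),\qquad\beta=C\big(\nu sK^{1/4}+s\sqrt n\big)\to0.
\end{equation}
Once $\beta\le M/2$ we have $f\in\F$.

Since $\nabla f(0)=\theta$, the minimizer of $f$ over $\R^n$ has norm at most $\|\theta\|/\tau$. For large $K$ it lies in $\B^n$ and equals $x^\star$. By \eqref{eq:beta} and Cauchy's estimate, $\|\nabla^2p\|\le2\beta\exp(2^\rho T)$ on $\B^n$. Also $\nabla p(0)=0$. Hence, for large $K$,
\begin{equation}\label{eq:min}
\|\tau x^\star+\theta\|=\|\nabla p(x^\star)\|\le2\beta\exp(2^\rho T)\|\theta\|/\tau\le s\sqrt n/10.
\end{equation}

\emph{The posterior.} Run any algorithm on the random objective, without conditioning on $\mathcal G$. The unknown $q(z)=\theta\T z+h(z)$ is a Gaussian element of the finite-dimensional space of real polynomials whose terms have degrees in $\{1\}\cup\mathcal J$. Each query is a function of the algorithm's random seed and the earlier answers. So the likelihood is a product of Gaussian densities. Given the seed and all answers, $q$ is therefore Gaussian, with precision given by the quadratic form
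\[
Q(q)=\frac{\|\nabla q(0)\|^2}{s^2}+\sum_{j\in\mathcal J}\frac{\|q_j\|_{L^2}^2}{(s2^j\gamma_j)^2}+\frac1{\sigma_\xi}\sum_{k=1}^K|q(z_k)|^2.
\]
The posterior variance of $\theta^{(l)}=\partial_lq(0)$ equals $\sup_{q\ne0}(\partial_lq(0))^2/Q(q)$. Take the map $G$ for the realized queries and test this supremum with its component $G^{(l)}$. We have
\[
\sum_{l=1}^nQ(G^{(l)})\le\frac n{s^2}+\frac1{s^2}\sum_{j\ge2}4^{-j}+\frac{K\Delta^2}{\sigma_\xi}\le\frac{3n}{s^2}.
\]
By Cauchy--Schwarz, the posterior variances of the coordinates of $\theta$ sum to at least
\[
\sum_{l=1}^n\frac{A_{ll}^2}{Q(G^{(l)})}\ge\frac{(\Tr A)^2}{3n/s^2}\ge\frac{ns^2}{12}.
\]

\emph{Conclusion.} Given the seed and the answers, $X=\tau\widehat x+\theta$ is Gaussian with $\E\|X\|^2\ge ns^2/12$. Every Gaussian vector satisfies $\E\|X\|^4\le3(\E\|X\|^2)^2$, by the scalar case and Minkowski's inequality. The Paley--Zygmund inequality then shows that $\|X\|^2\ge ns^2/24$ with probability at least $1/12$. Thus, with probability at least $\frac1{12}-\frac1{50}>\frac1{20}$, both $\mathcal G$ and $\|X\|\ge s\sqrt n/5$ hold. In that case $f\in\F$, and \eqref{eq:min} gives
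\[
f(\widehat x)-f(x^\star)\ge\tfrac\tau2\|\widehat x-x^\star\|^2\ge\frac{ns^2}{200\tau}.
\]
The loss is non-negative, so its worst-case expectation over $\F$ is at least $ns^2/(4000\tau)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Put $m=\lceil K/n\rceil$ and
\[
R=C_1(m/T)^{1/\rho},\qquad C_1=1024\,(4C_0/\rho)^{1/\rho}.
\]
Given queries $z_1,\dots,z_K$, apply Theorem~\ref{thm:cut} to the points $z_k/R$. By property (ii), \eqref{eq:basic} and $\|A\|\le1$,
\begin{equation}\label{eq:H}
|H(Az/R)|\le2\exp\Big(\frac{C_0m}\rho\Big(\frac{16\|z\|}R\Big)^\rho\Big)=2\exp\big(\tfrac T4(\|z\|/64)^\rho\big).
\end{equation}

\emph{Complex oracle.} Take $G(z)=H(Az/R)\,Az$ and $\mathcal J=\{m+1,\dots,C_0m+1\}$. Property (i) gives $\|G(z_k)\|\le2R$, and \eqref{eq:H} gives $\|G(z)\|\le\Gamma(\|z\|)$. Lemma~\ref{lem:red} with $\Delta=2R$ proves the lower bound in \eqref{eq:C}.

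\emph{Real oracle.} For odd $d$ define the real polynomial
\[
U(w)=\prod_{l=1}^{(d-1)/2}\Big(1-\frac{w\T w}{\sin^2(l\pi/d)}\Big).
\]
If $w$ is real and $\|w\|=\sin\varphi$, the classical factorization of $\sin d\varphi$ gives $d\|w\|\,U(w)=\sin d\varphi$. Hence $\|w\||U(w)|\le1/d$ on $\B^n$. For complex $w$, the inequality $\sin(l\pi/d)\ge2l/d$ and Euler's product for $\sinh$ give
\begin{equation}\label{eq:U}
|U(w)|\le\prod_{l\ge1}\Big(1+\frac{d^2\|w\|^2}{4l^2}\Big)\le e^{2d\|w\|}.
\end{equation}
Take $G(z)=H(Az/R)\,U(Az/R)\,Az$ and $\mathcal J=\{2,\dots,C_0m+d\}$. The points $Az_k$ are now real, so $\|G(z_k)\|\le\Delta:=2R/d$. In view of \eqref{eq:H}, it remains to choose $d$ such that
\begin{equation}\label{eq:need}
\log|U(Az/R)|\le\tfrac14\log K+\tfrac T4(\|z\|/64)^\rho\qquad\forall z\in\C^n.
\end{equation}

If $\rho\le1$, let $d$ be the largest odd integer not exceeding $m$. Use \eqref{eq:U} for $\|w\|\le1$, and \eqref{eq:basic} with $r=1$ for $\|w\|>1$. This gives $\log|U(w)|\le(2+1/\rho)d\|w\|^\rho\le(C_0m/\rho)\|w\|^\rho$, and \eqref{eq:need} follows from the choice of $R$. Here $\Delta\le4C_1T^{-1/\rho}m^{1/\rho-1}$.

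If $\rho>1$, let $d$ be the largest odd integer not exceeding $RT^{1/\rho}(\log K)^{1-1/\rho}/512$. Then
\[
2d\|z\|/R\le\big(\tfrac T4(\|z\|/64)^\rho\big)^{1/\rho}\big(\tfrac14\log K\big)^{1-1/\rho},
\]
so \eqref{eq:need} follows from \eqref{eq:U} and Young's inequality. Here $\Delta\le2048\,T^{-1/\rho}(\log K)^{1/\rho-1}$ for large $K$.

In both cases $K^{1/4}\Delta\to\infty$, and Lemma~\ref{lem:red} proves the lower bound in \eqref{eq:R}.
\end{proof}

\begin{remark}[Range of $K$]
The complex lower bound already holds for $K\ge C'n^2$, with $C'$ independent of $n$. Indeed, $K\ge n^2$ implies $j>n$ for all $j\in\mathcal J$, whence $n_j\le4^j$ and $\nu\le1$. The quantity $\beta$ in \eqref{eq:beta} is then $O(\sqrt nK^{-1/4})$ uniformly in $n$, and the proof only needs $\beta$ to be below a constant independent of $n$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Both coordinates of the step must grow}
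Theorem~\ref{thm:main} shows that leaving the real numbers is necessary for the optimal rate. For $\rho\ge1$ one must also leave the imaginary direction.

\begin{proposition}[Oracles limited to the rate $1/K$]\label{prop:axes}
Let $\rho\ge1$, let the noise be Gaussian, and fix $b>0$. The minimax error over $\F$ is $\Omega(1/K)$ in each of the following models:
\begin{enumerate}
\item[(i)] the complex oracle restricted to $\|\Im z\|\le b$;
\item[(ii)] the complex oracle restricted to $\|\Re z\|\le b$;
\item[(iii)] an oracle that returns $f(x)$ and $\nabla f(x)$ at any $x\in\R^n$, with independent $\mathcal N(0,\sigma_\xi)$ noise in each entry.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\zeta=T^{1/\rho}z^{(1)}$ and $f_\pm(z)=\frac\tau2z\T z+K^{-1/2}p_\pm(\zeta)$. Take $p_\pm(\zeta)=\frac12\zeta^2\pm\sin\zeta$ in cases (i) and (iii), and $p_\pm(\zeta)=e^{\pm\zeta}$ in case (ii). The $p_\pm$ are convex on $\R$, and $|\zeta|\le1+T\|z\|^\rho$. So $f_\pm\in\F$ for large $K$. Their minimizers are $\mp(T^{1/\rho}/\tau+o(1))K^{-1/2}e_1$.

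At every admissible query, the mean answers under $f_+$ and $f_-$ differ by $O(K^{-1/2})$, uniformly. The Kullback--Leibler divergence between the two transcripts is therefore $O(1)$. By \cite[Theorem~2.2]{Tsy09}, every test between them errs with probability bounded away from zero under one of the two. Apply this to the sign of $\widehat x^{(1)}$. A wrong sign costs $\Omega(1/K)$ by strong convexity.
\end{proof}

Case (ii) covers the constrained algorithm of \cite{Jon21} with any sequence of smoothing parameters, however large.

\subsection{Precision}\label{sec:prec}
Assumption~\ref{ass:o}, like the oracle of \cite{Jon21}, keeps the absolute noise level fixed as $z$ varies. At the optimal radius $|f|$ can be exponentially large in $K/n$. Meeting the assumption in floating point then takes a working precision of order $K/n$ bits, so \eqref{eq:C} is not a claim about double precision.

The parameter $d$ trades precision for rate. The values used by \eqref{eq:gC} are at most $Me^d$. With $d=\lceil\log m\rceil$ they grow only polynomially in $K$. Lemma~\ref{lem:gC} and Theorem~\ref{thm:up} then still give the error
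\[
O\Big(\frac{\sigma_\xi n^2}{\tau K}\Big(\frac T{\log K}\Big)^{2/\rho}\Big)=o(1/K).
\]
For $\rho>1$ this beats every real method by a factor of order $\log^2K$.

\subsection{Future work}
We have not optimized the constants, and $C_0$ in particular is very large. We do not know whether $K^{1+2/\rho}\mathcal E_K^\C$ converges, even for $n=1$, or whether points on a single circle give the best constant. It would also be useful to select the radius without knowing $\rho$ and $T$, and to find the minimax rate under a mixture of absolute and relative noise.

\subsection{Conclusion}
For entire objectives under additive noise, the best complex step grows with the budget. It should reach the radius at which the logarithm of the growth bound is comparable to $K/n$, the number of evaluations per coordinate. No placement of the queries improves on this by more than a constant factor, and real queries fall short by a power of $K$.

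\begin{thebibliography}{ACPT24}\small
\bibitem[ACPT24]{ACPT24} A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. \emph{J. Mach. Learn. Res.} 25(370) (2024), 1--50.
\bibitem[Bar98]{Bar98} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134 (1998), 335--361.
\bibitem[BDM19]{BDM19} D. Batenkov, L. Demanet and H. N. Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35 (2019). arXiv:1806.09749.
\bibitem[Bor11]{Bor11} F. Bornemann. Accuracy and stability of computing high-order derivatives of analytic functions by Cauchy integrals. \emph{Found. Comput. Math.} 11 (2011), 1--63.
\bibitem[BP16]{BP16} F. Bach and V. Perchet. Highly-smooth zero-th order online optimization. \emph{COLT} (2016), 257--283.
\bibitem[For02]{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65 (2002), 612--625.
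\bibitem[FY26]{FY26} O. Friedland and Y. Yomdin. Geometry-driven conditioning of multivariate Vandermonde matrices in high-degree regimes. arXiv:2601.13915 (2026).
\bibitem[Jon21]{Jon21} W. Jongeneel. Imaginary zeroth-order optimization. arXiv:2112.07488 (2021), version of August 2022.
\bibitem[JYK21]{JYK21} W. Jongeneel, M.-C. Yue and D. Kuhn. Small errors in random zeroth-order optimization are imaginary. arXiv:2103.05478 (2021).
\bibitem[LM67]{LM67} J. N. Lyness and C. B. Moler. Numerical differentiation of analytic functions. \emph{SIAM J. Numer. Anal.} 4 (1967), 202--210.
\bibitem[Log+26]{Log26} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026).
\bibitem[Lov66]{Lov66} L. Lov\'asz. On decomposition of graphs. \emph{Studia Sci. Math. Hungar.} 1 (1966), 237--238.
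\bibitem[OS93]{OS93} K. Yu. Osipenko and M. I. Stesin. Optimal recovery of derivatives of bounded analytic and harmonic functions from inaccurate data. \emph{Math. Notes} 53 (1993), 513--520.
\bibitem[Pla96]{Pla96} L. Plaskota. \emph{Noisy Information and Computational Complexity}. Cambridge University Press, 1996.
\bibitem[PT90]{PT90} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} 26 (1990), 126--133.
\bibitem[Rie14]{Rie14} M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. \emph{Jahresber. Dtsch. Math.-Ver.} 23 (1914), 354--368.
\bibitem[Sha13]{Sha13} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT} (2013), 3--24.
\bibitem[ST98]{ST98} W. Squire and G. Trapp. Using complex variables to estimate derivatives of real functions. \emph{SIAM Rev.} 40 (1998), 110--112.
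\bibitem[Tsy09]{Tsy09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Tur84]{Tur84} P. Tur\'an. \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem[Zha+26]{Zha26} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276 (2026).
\end{thebibliography}

\end{document}
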